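# Random-Order Approval Voting with the Leader Rule Elects Condorcet Winners and Approximates Maximal Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for iterative voting usually say little about who wins, and nothing about elections that have no equilibrium. We address both questions for Approval voters who follow Laslier's leader rule, which Lev, Meir, Obraztsova and Polukarov justified as an ordinally dominant strategy. Voters have strict preferences, observe the current public tally, and are drawn one at a time, uniformly at random, to revise their ballots.

If there is a Condorcet winner, the process converges with probability one to an equilibrium electing it, from any initial ballots and in an electorate of any size. For arbitrary preferences, the fractions of time that the candidates spend in the lead form an approximate *maximal lottery*. With $n$ voters, $m$ candidates and $T$ steps, the expected error is $O(m^{5/4}n^{-1/4}\sqrt{\log n}+n/T)$. We also determine which upward-closed, rank-based pivot graph structures guarantee convergence to the Condorcet winner under Approval, and which neutral score-based rules guarantee it under the pivot graphs of the leader rule.

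## Introduction

What does an electorate choose when its members keep reacting to a poll? The usual approach has two steps: specify how a single voter responds, then show that repeated responses reach an equilibrium. This leaves much unanswered. Under Plurality, voters can settle on almost any pair of front-runners, so the outcome depends heavily on where they started. Under other rules there may be no equilibrium at all.

Lev et al. (2019) proposed a general account of the first step. A voter sorts the possible ties for first place into nested *pivot graphs*, from more likely to less likely, and abandons ballots that are *ordinally dominated* (OD) in this hierarchy. They proved convergence for Plurality and Veto when the graphs are cliques, and asked whether convergence can be understood through the structure of the graphs.

**Voting against the Leader.** Under Approval, their framework singles out one ballot. Suppose the most likely tie is between the two front-runners, followed by the other ties that involve the leader. Then the *leader rule* of Laslier (2009) dominates every alternative: approve all candidates you prefer to the leader, and approve the leader if you prefer it to the runner-up.

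These graphs are stars, so the theorems for cliques do not apply. In fact, the dynamics can behave badly. Simultaneous revisions may cycle without ever electing an existing Condorcet winner (Kloeckner 2020). If every candidate loses some majority comparison, no order of revisions converges.

**Contribution.** We study voters with strict preferences who respond to the current public tally and are activated independently and uniformly at random.

First, **a Condorcet winner is elected whenever one exists** (Theorem 6). With probability one, the process reaches the unique equilibrium. This holds for all $n$ and $m$ and all initial ballots, even if the majorities are by a single vote. If the winner's margins, as fractions of the electorate, are at least a constant multiple of $m^{5/4}n^{-1/4}\sqrt{\log n}$, then $O(\log n)$ activations per voter suffice in expectation (Theorem 11).

Second, for arbitrary preferences in a large electorate, **the lead is shared approximately according to a maximal lottery** (Theorem 7). Maximal lotteries are the optimal strategies of the zero-sum game of majority margins (Kreweras 1965; Fishburn 1984). They are a central randomized voting rule, characterized by consistency axioms (Brandl, Brandt, and Seedig 2016), and are normally computed from all pairwise margins by linear programming. Here they arise from strategic voters who each know only their own ranking and the top two candidates in the poll.

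Third, we give **two converses to the Condorcet theorem**. Under Approval, an upward-closed hierarchy on poll positions has this convergence guarantee exactly when every candidate enters the hierarchy through a single edge (Theorem 12). Under the leader rule's hierarchy, a neutral score-based rule has it exactly when it offers all Approval ballots at full strength (Theorem 13).

**Related Work.** Laslier (2009) derived the leader rule from a model of counting errors and showed that its equilibria elect Condorcet winners. That static result is his; our concern is what the dynamics reach. The closest work on dynamics is Kloeckner (2020). He gives a four-candidate synchronous cycle that avoids the Condorcet winner, and shows that such cycles persist when a large enough fraction of the voters revise together. Durand, Macé, and Núñez (2023) study coordination under Approval in large three-candidate elections, partly through simulated adaptive dynamics. We know of no earlier theorem giving convergence of the leader rule from all initial ballots for any number of candidates, or linking it to maximal lotteries.

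Dominance-based convergence for Plurality is due to Meir, Lev, and Rosenschein (2014) and Meir (2015). Weigel, Berriaud, and Wattenhofer (2026) study synchronous Plurality responses to trembles. In the taxonomy of Meir et al. (2017), Theorem 6 is a weak acyclicity result.

Laslier and Laslier (2017) and Brandl and Brandt (2024) obtain maximal lotteries from urn processes built on pairwise comparisons. Our process uses an ordinary Approval tally and an existing model of strategic behavior.

Two of our tools have well-known origins. We compare the process with fictitious play (Brown 1951; Robinson 1951), whose continuous-time version is analyzed through the decay of the best available payoff (Harris 1998). In discrete time, changes of best response obstruct that argument (Daskalakis and Pan 2014; Wang 2025). We control the analogous changes by telescoping entropy, an idea from the study of random walks (Kaimanovich and Vershik 1983; Benjamini et al. 2015).

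## Model

There are $n\ge2$ voters and a set $C$ of $m\ge3$ candidates. Voter $i$ has a strict ranking $\succ_i$. A *score-based rule* is given by a finite set $A\subseteq\mathbb N^C$ of ballots. Except in Theorem 13, the rule is Approval, $A=\{0,1\}^C$, and we identify a ballot with the set it approves.

A profile $(a_i)_i$ yields the *poll* $s=\sum_i a_i$. For any $s\in\mathbb Z^C$, candidate $x$ is *ahead of* $y$ if $s(x)>s(y)$, or if $s(x)=s(y)$ and $x$ comes first in a fixed tie-breaking order. The first two candidates are the *leader* $\ell(s)$, who wins, and the *runner-up* $r(s)$. The *rival* of $c$, written $\operatorname{riv}_s(c)$, is the first candidate other than $c$. Thus the leader's rival is the runner-up, and everyone else's rival is the leader.

### Majority margins and maximal lotteries

Let $N(x,y)$ be the number of voters who prefer $x$ to $y$, and let
$$M(x,y)=\frac{N(x,y)-N(y,x)}{n}.$$
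A *Condorcet winner* is a candidate $w$ with $M(w,c)>0$ for all $c\ne w$. For a probability distribution $p$ on $C$, define
$$\operatorname{gap}(p)=\max_{c\in C}\sum_{y\in C}M(c,y)\,p(y).$$
This is the largest expected margin by which a fixed challenger beats a candidate drawn from $p$. It lies in $[0,1]$, since $M$ is skew-symmetric. The distribution $p$ is a *maximal lottery* if $\operatorname{gap}(p)=0$. One always exists, by the minimax theorem.

**Example 1.** Three groups of $k\ge3$ voters have the rankings
$$x\succ w\succ y\succ z,\qquad y\succ w\succ z\succ x,\qquad z\succ w\succ x\succ y.$$
Candidate $w$ beats each opponent by two to one, and the maximal lottery selects $w$ with certainty. If $w$ is removed, the majority relation is a cycle and the maximal lottery is uniform. For a general three-cycle with positive margins $M(x,y)$, $M(y,z)$, $M(z,x)$, the probabilities of $x,y,z$ are proportional to $M(y,z)$, $M(z,x)$, $M(x,y)$.

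## Pivot Graphs

A *pivot graph* $H$ has an edge for each pair of candidates whose tie the voter considers possible. Let $a,a'$ be ballots and put $\delta=a'-a$. Then $a'$ *dominates $a$ on $H$* for voter $i$ if
$$\delta(x)\ge\delta(y)\quad\text{for every edge }\{x,y\}\text{ with }x\succ_i y,$$
and at least one of these inequalities is strict. Lev et al. derive this test from their Sharp Pivot Property. We take it as the definition.

Given nested graphs $H_1\subseteq\dots\subseteq H_h$, ballot $a'$ *ordinally dominates* $a$ if it dominates $a$ on some $H_j$. This relation is a strict partial order, because two successive improvements add up to an improvement on the smaller of their two graphs.

### Epistemic models and OD equilibrium

A *ranked model* is a nested sequence of graphs on the poll positions $1,\dots,m$, shared by all voters. At each poll, we identify a position with the candidate occupying it.

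The model is *upward closed* if, whenever $\{x,y\}$ is an edge of $H_j$ and $y'<y$ with $y'\ne x$, the pair $\{x,y'\}$ is also an edge of $H_j$. In such a model every nonempty graph contains $\{1,2\}$, and every non-isolated position other than $1$ is adjacent to $1$. A position *enters* at the first level where it is not isolated.

**Definition 1.** An upward-closed ranked model is *leader-first* if every position enters, and has exactly one neighbor at the level where it enters.

That neighbor is necessarily its rival. The model $\mathcal H^{LR}$ of Lev et al. is leader-first: its first graph is the edge $\{1,2\}$, and its second is the full star centered at $1$.

**Definition 2.** The *random-order process* starts from an arbitrary profile. At each step $t=0,1,\dots$, a voter $i_t$ is activated uniformly at random, independently of the past. If her ballot is ordinally dominated at the current poll, she replaces it with an undominated ballot that dominates it. Otherwise she keeps it. An *equilibrium* is a profile in which no ballot is dominated.

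We write $a_i^t,s^t,\ell^t,r^t$ for the ballots, poll, leader and runner-up before step $t$. As in Laslier's and Kloeckner's models, everyone responds to the same public poll. Lev et al. remove a voter's own ballot from the poll when defining equilibrium; we return to this difference in the Discussion.

## Justifying the Leader Rule with OD

The leader rule assigns to voter $i$ the ballot
$$b_i(s)=\{c: c\succ_i\operatorname{riv}_s(c)\}.$$
We use two of its properties throughout. It is a nonempty proper *prefix* of her ranking, and it contains *exactly one* of $\ell(s)$ and $r(s)$.

Lev et al. proved the next statement for $\mathcal H^{LR}$, and their argument extends directly.

**Proposition 2.** In a leader-first model, $b_i(s)$ ordinally dominates every other Approval ballot.

*Proof.* Let $\delta=b_i(s)-a\ne0$. Then $\delta(c)\ge0$ if $c$ is preferred to its rival, and $\delta(c)\le0$ otherwise. The first nonempty graph is the single edge $\{1,2\}$. If $\delta$ is nonzero at either end, $b_i(s)$ dominates $a$ on this graph.

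Otherwise, take the first level at which a candidate with $\delta(c)\ne0$ enters. At that level, each such candidate is either isolated or adjacent only to the leader, where $\delta=0$. The edges at these candidates give strict improvements, and $\delta$ vanishes at both ends of every other edge. ∎

So in a leader-first model, an activated voter simply adopts $b_i(s)$. The next two lemmas describe how this moves the poll. The first says that adding a leader-rule ballot can be undone.

**Lemma 3.** For each voter $i$, the map $s\mapsto s+b_i(s)$ is injective on $\mathbb Z^C$.

*Proof.* Suppose $s+b_i(s)=s'+b_i(s')$ with $s\ne s'$. The two ballots are distinct prefixes. By symmetry, we may split her ranking into consecutive nonempty blocks $X,Y,Z$ such that $b_i(s)=X$ and $b_i(s')=X\cup Y$. Then $s$ and $s'$ agree on $X\cup Z$.

At $s$, her favorite member of $Y$ is not approved, so its rival lies in $X$. That rival is ahead of every member of $Z$. At $s'$, her least favorite member of $Y$ is approved, so its rival lies in $Z$. That rival is ahead of every member of $X$. This contradicts the agreement of $s$ and $s'$ on $X\cup Z$. ∎

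Call a change of poll a *switch* if it changes the ordered pair $(\ell,r)$. Once the voter and her old ballot are fixed, switches go in only one direction.

**Lemma 4.** For each voter $i$ and Approval ballot $a$, there is a function $g:\mathbb Z^C\to[0,3m]$ with the following property. For every $s$, the vector $s'=s+b_i(s)-a$ satisfies $g(s')\le g(s)$, and $g(s')\le g(s)-1$ if $s\to s'$ is a switch.

*Proof.* List the candidates outside $a$ in her order of preference, followed by those in $a$ in her order of preference. Let $\pi(c)\in\{1,\dots,m\}$ be the place of $c$ in this list.

For every $s$, the vector $b_i(s)-a$ is nonincreasing along the list. Indeed, it consists of $1$s followed by $0$s outside $a$, and of $0$s followed by $-1$s inside $a$. Hence $y$ can overtake $x$ only if $\pi(y)<\pi(x)$. Set
$$g(s)=\pi(\ell(s))+\big[\pi(\ell(s))+\pi(r(s))\big].$$
If the leader changes, the new leader has overtaken the old one, so the first term falls. If the set of the top two changes, each candidate joining it has overtaken each candidate leaving it, so the bracket falls. In all other cases the respective term is unchanged. Every switch changes the leader or the set of the top two. ∎

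## OD and Iterative Voting

Until the last subsection, we fix Approval and a leader-first model. Some assumption on the order of activation is needed, even when voters move one at a time and nobody is ignored.

**Example 5.** Take Example 1 with tie-breaking order $x,y,z,w$. Choose voters $X,Y,Z$ whose favorites are $x,y,z$. Initially $Y$ approves $\{y,w,z\}$, and everyone else approves only her favorite. The following moves form a cycle.

| $(s(x),s(y),s(z))-(k,k,k)$ | Leader | Mover | New ballot |
|---|---|---|---|
| $(0,0,1)$ | $z$ | $X$ | $\{x,w,y\}$ |
| $(0,1,1)$ | $y$ | $Y$ | $\{y\}$ |
| $(0,1,0)$ | $y$ | $Z$ | $\{z,w,x\}$ |
| $(1,1,0)$ | $x$ | $X$ | $\{x\}$ |
| $(1,0,0)$ | $x$ | $Y$ | $\{y,w,z\}$ |
| $(1,0,1)$ | $x$ | $Z$ | $\{z,w\}$ |
| $(0,0,1)$ | $z$ | $Z$ | $\{z\}$ |

Each remaining voter can be activated while her favorite leads, and she then keeps her ballot. Thus everyone is activated infinitely often, yet the Condorcet winner never has more than two approvals.

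### Condorcet winners

Every such cycle has an exit.

**Theorem 6.** Consider Approval with a leader-first model, and suppose there is a Condorcet winner $w$. There is a unique equilibrium, and it elects $w$. From every profile, some sequence of $O(nm)$ activations reaches it. Consequently, the random-order process reaches it with probability one.

*Proof.* First activate everyone once. From then on, every ballot is a prefix of its voter's ranking. We continue in three phases.

*Phase 1: putting $w$ in the lead.* For as long as possible, activate a voter whose revision would either

1. add $w$ to her ballot, or
2. strictly shrink her ballot without removing $w$.

Each voter makes at most one move of the first kind, and at most $2m$ of the second. Let $(a_i)_i$ and $s$ be the final profile and poll, and define
$$G=\{i:w\in b_i(s)\},\qquad B=\{i\notin G:w\in a_i\}.$$
Since $w$ beats its rival by a majority, $|G|>n/2$. No move of the first kind remains, so everyone in $G$ approves $w$. Hence $s(w)=|G|+|B|$.

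No move of the second kind remains either. Prefixes are comparable by inclusion, so $a_i\subseteq b_i(s)$ for every $i\notin B$. Each such voter approves at most one of the top two candidates. Therefore
$$s(\ell(s))+s(r(s))\le n+|B|<2s(w).$$
If $w$ were not the leader, both terms on the left would be at least $s(w)$. So $w$ leads. It also follows that $a_i=\{c:c\succeq_i w\}$ for every $i\in G$.

*Phase 2: fixing the other scores.* Keep the set $G$ fixed, and activate each voter outside it once. We claim that $w$ leads throughout.

Fix $c\ne w$. Each voter in $G$ who prefers $w$ to $c$ approves $w$ but not $c$. Any voter who approves $c$ but not $w$ lies outside $G$ and prefers $c$ to $w$. At every moment, then,
$$
\begin{aligned}
s(w)-s(c)&\ge|\{i\in G:w\succ_i c\}|-|\{i\notin G:c\succ_i w\}|\\
&=|G|-N(c,w)>0.
\end{aligned}
$$
This proves the claim. At the end of the phase, each voter approves a candidate $c\ne w$ exactly when she prefers it to $w$. Thus $s(c)=N(c,w)<n/2$. Let $r^*$ be the runner-up.

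*Phase 3: fixing the score of $w$.* While $w$ leads, further revisions change only its own score, so $r^*$ remains the runner-up. Activate the voters who prefer $w$ to $r^*$, and then all the others. The score of $w$ is at least $|G|>n/2$ during the first part, and at least $N(w,r^*)>n/2$ during the second. So $w$ keeps the lead, and the resulting profile is an equilibrium.

This profile depends only on the preferences and the tie-breaking order. It is reachable from every profile, so there is no other equilibrium. Finally, a finite Markov chain with an absorbing state reachable from every state is absorbed there with probability one. ∎

### Maximal lotteries

In any equilibrium the top two scores sum to $n$, so $N(c,\ell)=s(c)\le n/2$ for all $c\ne\ell$. If every candidate loses some majority comparison, the process therefore never stops. We can nevertheless describe its outcome.

Let $p^T(c)$ be the fraction of the times $t=0,\dots,T-1$ at which $c$ leads, and put
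$$\varepsilon=m^{5/4}\,n^{-1/4}\sqrt{\ln n}.$$
All constants implicit in $O(\cdot)$ are absolute.

**Theorem 7.** Consider Approval with a leader-first model. For all strict preferences, every initial profile and every $T\ge1$, the random-order process satisfies
$$\mathbb E\big[\operatorname{gap}(p^T)\big]=O\!\left(\varepsilon+\frac nT\right).$$

In particular, fix $M$ and let $n\to\infty$ and $T/n\to\infty$. By compactness, the distance from $p^T$ to the set of maximal lotteries tends to zero in probability.

Since $\operatorname{gap}\le1$, we may assume $\varepsilon\le1$, which implies $m\le n$. The proof starts with a change of coordinates:
$$\sigma_c=\frac{2s(c)}n-1,\qquad v=\frac{\sigma_\ell+\sigma_r}{2},\qquad u_c=\min\{\sigma_c,v\}.$$
Thus $u$ is the rescaled poll, with the leader's score lowered to the average of the top two. All these quantities lie in $[-1,1]$. Let $J_t$ be $1$ if $s^t\to s^{t+1}$ is a switch, and $0$ otherwise.

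Intuitively, the next lemma says that $u$ follows fictitious play in the game $M$. The coordinate $u_c$ is a running average of the margin of $c$ against past leaders, and the current leader maximizes it. The maximum, $v$, drifts to zero.

**Lemma 8.** For each candidate $c$ and step $t$,
$$n(u_c^{t+1}-u_c^t)=M(c,\ell^t)-u_c^t+X_c^t+Y_c^t,\tag{1}$$
$$n(v^{t+1}-v^t)=-v^t+X^t+Y^t,\tag{2}$$
where $X_c^t$ and $X^t$ are martingale differences of absolute value at most $4$, and $|Y_c^t|,|Y^t|\le4J_t$.

*Proof.* Condition on the past. The activated voter's old ballot contains $c$ with probability $s^t(c)/n$. Her new ballot contains it with probability $N(c,\operatorname{riv}_{s^t}(c))/n$. Hence
$$n\,\mathbb E[\sigma_c^{t+1}-\sigma_c^t\mid\text{past}]=M(c,\operatorname{riv}_{s^t}(c))-\sigma_c^t.\tag{3}$$
Compute the new coordinates using the old top two. That is, let
$$\tilde v=\tfrac12\big(\sigma^{t+1}_{\ell^t}+\sigma^{t+1}_{r^t}\big),\qquad \tilde u_{\ell^t}=\tilde v,\qquad \tilde u_c=\sigma_c^{t+1}\quad(c\ne\ell^t).$$
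The top two are each other's rivals, so their margins cancel in (3). Thus $n(\tilde v-v^t)$ has conditional mean $-v^t$. Likewise, $n(\tilde u_c-u_c^t)$ has conditional mean $M(c,\ell^t)-u_c^t$. For $c\ne\ell^t$ this is (3), and for $c=\ell^t$ it follows from $M(c,c)=0$.

These scaled increments lie in $[-2,2]$. Let $X^t$ and $X_c^t$ be their deviations from their conditional means, and set
$$Y^t=n(v^{t+1}-\tilde v),\qquad Y_c^t=n(u_c^{t+1}-\tilde u_c).$$
Both $Y$ terms vanish if there is no switch. Moreover, $v$ is the maximum of $(\sigma_x+\sigma_y)/2$ over pairs $x\ne y$. So $v$, and hence $u_c$, changes by at most $2/n$ in one step. This bounds both $Y$ terms by $4$. ∎

The difficulty is the error at switches. Several candidates may remain nearly tied indefinitely, and a switch in a constant fraction of the steps would make Lemma 8 useless. We now rule this out.

By Lemma 3, a revision destroys little information about the poll. The poll has small entropy, so on average it reveals little about who moved last. By Lemma 4, however, frequent switches would reveal just that.

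**Lemma 9.** Assume $m\le n$ and let $K=\lceil\sqrt{mn}\,\rceil$. From any initial profile, the expected number of switches in any $K$ consecutive steps is $O(\varepsilon K)$.

*Proof.* By the Markov property, it suffices to treat steps $0,\dots,K-1$ from a fixed profile. Put $q=K/n$, so that $\sqrt{m/n}\le q\le\min\{1,2\sqrt{m/n}\}$. Write $\operatorname{Ent}$ for Shannon entropy, with natural logarithms. Let $I_t$ be the mutual information between $i_t$ and $s^{t+1}$.

*Bounding the information.* For $t<K$, the ballot $a_i^t$ differs from $a_i^0$ with some probability $q'\le q$. When it differs, it is one of fewer than $m$ prefixes. Therefore
$$\operatorname{Ent}(a_i^t)\le q'\ln(em/q')\le q\ln(em/q)\le q\ln(en).$$
By Lemma 3, $s^t$ is determined by $i_t$, $s^{t+1}$ and $a_{i_t}^t$. Since $i_t$ is independent of the profile at time $t$,
$$\operatorname{Ent}(s^t)=\operatorname{Ent}(s^t\mid i_t)\le\operatorname{Ent}(s^{t+1}\mid i_t)+q\ln(en).$$
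It follows that
$$I_t\le\operatorname{Ent}(s^{t+1})-\operatorname{Ent}(s^t)+q\ln(en).$$
A poll has at most $(n+1)^m$ values. Summing over $t$ gives
$$\frac1K\sum_{t<K}I_t\le\frac{m\ln(n+1)}K+q\ln(en)\le3\sqrt{m/n}\,\ln(en).\tag{4}$$

*Counting switches.* Let $g_i$ be the function from Lemma 4 for voter $i$ and her initial ballot $a_i^0$, and let $\bar g=\frac1n\sum_i g_i$. Then
$$J_t\le g_{i_t}(s^t)-g_{i_t}(s^{t+1})+4m\cdot\mathbf 1[a_{i_t}^t\ne a_{i_t}^0].$$
Independence gives $\mathbb E\,g_{i_t}(s^t)=\mathbb E\,\bar g(s^t)$. By Pinsker's inequality, the law of $(i_t,s^{t+1})$ is within total variation distance $\sqrt{I_t/2}$ of the product of its marginals. Hence
$$\mathbb E\,g_{i_t}(s^{t+1})\ge\mathbb E\,\bar g(s^{t+1})-3m\sqrt{I_t/2}.$$
Take expectations and sum over $t$. The terms in $\bar g$ telescope, and Cauchy–Schwarz yields
$$\frac1K\sum_{t<K}\mathbb E J_t\le\frac{3m}K+3m\Big(\frac1{2K}\sum_{t<K}I_t\Big)^{1/2}+4mq.$$
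The middle term is $O(\varepsilon)$ by (4). The other two are $O(m\sqrt{m/n})$, which is $O(\varepsilon)$ because $m\le n$. ∎

*Proof of Theorem 7.* We may assume $T\ge n$, since otherwise the bound is trivial. Sum (1) over $t<T$, use $u_c^t\le v^t$, and substitute the sum of (2). For every $c$ we obtain
$$\sum_{t<T}M(c,\ell^t)\le4n+W_c+8\sum_{t<T}J_t,\qquad\text{where } W_c=\sum_{t<T}(X^t-X_c^t).$$
The maximum of the left side over $c$ is $T\operatorname{gap}(p^T)$. Martingale differences are orthogonal, so
$$\mathbb E\max_c W_c\le\Big(\sum_c\mathbb E W_c^2\Big)^{1/2}\le8\sqrt{mT}.$$
Since $T\ge n\ge K$, Lemma 9 gives $\mathbb E\sum_{t<T}J_t=O(\varepsilon T)$. Divide by $T$ and use $\sqrt{m/T}\le\sqrt{m/n}\le\varepsilon$. ∎

The theorem also describes the single winner of an election whose closing time is sufficiently uncertain.

**Corollary 10.** In the setting of Theorem 7, stop the process at a random time $\tau$ independent of the activations. Suppose $\tau$ has a unimodal distribution whose largest point probability is $\theta$. Then the distribution of the winner has gap $O(\varepsilon+n\theta)$.

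*Proof.* For $0<y<\theta$, the set $Q_y=\{t:\Pr(\tau=t)>y\}$ is a finite interval. The law of $\tau$ is the mixture of the uniform laws on these intervals, with weights $|Q_y|\,dy$. Apply Theorem 7 from the start of each interval. Since $\operatorname{gap}$ is convex, the winner's distribution has gap at most
$$\int_0^\theta|Q_y|\cdot O\big(\varepsilon+n/|Q_y|\big)\,dy=O(\varepsilon+n\theta).\qquad∎$$

### Speed of convergence

The same estimates make Theorem 6 quantitative when the majorities are not too narrow.

**Theorem 11.** There is an absolute constant $\kappa$ for which the following holds under Approval with a leader-first model. Suppose that $M(w,c)\ge\gamma\ge\kappa\varepsilon$ for all $c\ne w$. Then, from any profile, the random-order process reaches the equilibrium in $O(n\log n)$ steps in expectation.

The order $n\log n$ is optimal by the coupon collector bound, since every voter may need to move.

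*Proof.* Let $L=\lceil2n\ln n\rceil$ and $\lambda=1-1/n$, so that $\lambda^L\le n^{-2}$. By the Markov property, it suffices to show that the equilibrium is reached within $3L$ steps with probability at least $1/2$. We take $\kappa\ge16$. Since $\gamma\le1$ and $\varepsilon\ge n^{-1/4}$, the hypothesis gives $m\le n$, $n\ge\kappa^4$ and $n\gamma^2\ge\kappa^2\sqrt n$.

Unrolling (2) gives
$$v^L=\lambda^Lv^0+\frac1n\sum_{t<L}\lambda^{L-1-t}(X^t+Y^t).$$
The contribution of the $X^t$ has mean zero and variance at most $16/n$. For the $Y^t$, split time into blocks of length $K$, going backwards from $L$. By Lemma 9, their contribution has expected absolute value at most
$$\frac{O(\varepsilon K)}{n(1-\lambda^K)}=O(\varepsilon),$$
where we used $1-\lambda^K\ge K/(2n)$. Hence $\mathbb E|v^L|=O(\varepsilon)$.

Similarly, unrolling (3) from time $t'$ to time $t$ gives
$$\sigma_c^t=\lambda^{t-t'}\sigma_c^{t'}+\frac1n\sum_{j=t'}^{t-1}\lambda^{t-1-j}M(c,\operatorname{riv}_{s^j}(c))+Z_c(t',t).\tag{5}$$
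Here $Z_c(t',t)$ is a sum of martingale differences, with the $j$th bounded by $4\lambda^{t-1-j}/n$. Azuma's inequality gives
$$\Pr\big(|Z_c(t',t)|>\gamma/8\big)\le2e^{-n\gamma^2/2048}.$$

Consider the following three events:

- $|v^L|\le\gamma/8$.
- For all $t\in[L,3L]$ and $c\ne w$, both $|Z_w(0,t)|$ and $|Z_c(L,t)|$ are at most $\gamma/8$.
- Every voter is activated during $[L,2L)$ and again during $[2L,3L)$.

The probability that any of them fails is
$$O(\varepsilon/\gamma)+O\big(mL\,e^{-n\gamma^2/2048}\big)+O(1/n),$$
which is at most $1/2$ when $\kappa$ is large enough.

Suppose all three hold. By (5), for every $t\in[L,3L]$,
$$\sigma_w^t\ge-\lambda^t+(1-\lambda^t)\gamma-\gamma/8\ge3\gamma/4.$$
For $c\ne w$ we have $\sigma_c^L\le2v^L-\sigma_w^L<0$, so $w$ leads at time $L$. If $w$ leads at times $L,\dots,t-1$, then the margins in (5) for $c$, with $t'=L$, are negative. Thus $\sigma_c^t\le\gamma/8<\sigma_w^t$. By induction, $w$ leads throughout $[L,3L]$.

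By time $2L$, everyone has responded to the leader $w$. So $s(c)=N(c,w)$ for all $c\ne w$, and the runner-up no longer changes. By time $3L$, everyone has responded to this fixed pair, and the profile is the equilibrium. ∎

### Other pivot graphs and other rules

Call a rule and a ranked model *Condorcet-convergent* if, for every electorate with a Condorcet winner and every initial profile, the random-order process almost surely reaches an equilibrium electing that candidate. We first vary the graphs, and then the rule.

**Theorem 12.** Under Approval, an upward-closed ranked model is Condorcet-convergent if and only if it is leader-first.

*Proof.* Sufficiency is Theorem 6. For necessity, we construct an equilibrium that does not elect the Condorcet winner. Name the candidates $c_1,\dots,c_m$ in tie-breaking order. This will also be their order in the poll.

We use the following test. Suppose $a+\delta$ dominates $a$ on some graph of the model. Then $\delta\le0$ on approved candidates and $\delta\ge0$ on unapproved ones. Call an edge at $c_1$ an *anchor* if its preferred end is approved in $a$ and its other end is not. An anchor forces $\delta=0$ at both ends. It then forces $\delta(c)=0$ at every non-isolated $c\ne c_1$ that is *regular*, meaning that $c$ is approved if and only if it is preferred to $c_1$. If $\delta$ vanishes on all non-isolated candidates, there is no strict improvement, a contradiction.

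*Case 1: position $m$ never enters.* Let everyone rank $c_m$ first and $c_1$ second, and approve only $c_1$. In every nonempty graph, $\{c_1,c_2\}$ is an anchor and all non-isolated candidates other than $c_1$ are regular. So this is an equilibrium, although $c_m$ is everyone's favorite.

*Case 2: the first nonempty graph contains $\{1,3\}$.* Two voters rank $c_2\succ c_1\succ\cdots$ and approve $\{c_1,c_2\}$. A third ranks $c_3\succ c_1\succ\cdots$ and approves $\{c_1,c_3\}$. The poll is $(3,2,1,0,\dots,0)$. The edge $\{c_1,c_3\}$ is an anchor for the first two voters, and $\{c_1,c_2\}$ is an anchor for the third. All candidates other than $c_1$ are regular. So $c_1$ wins in equilibrium, although $c_2$ is the Condorcet winner.

*Case 3: neither of the above.* By upward closure, every position enters and the first nonempty graph is the edge $\{1,2\}$. Since the model is not leader-first, some position $j\ge3$ enters with at least two neighbors. These include $1$ and $2$. Put $w=c_j$ and $P=\{c_3,\dots,c_{j-1}\}$, and take three voters:

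| Ranking | Ballot |
|---|---|
| $c_1\succ w\succ c_2\succ\cdots$ | $\{c_1\}$ |
| $c_2\succ w\succ c_1\succ\cdots$ | $\{c_2\}$ |
| $w\succ P\succ c_1\succ c_2\succ\cdots$ | $\{w,c_1\}\cup P$ |

Candidate $c_1$ has two approvals, each of $c_2,\dots,c_j$ has one, and $w$ is the Condorcet winner. The edge $\{c_1,c_2\}$ is an anchor for everyone. The only irregular candidate is $w$, for the second voter. Whenever $w$ is non-isolated, her constraints give $0=\delta(c_2)\ge\delta(w)\ge\delta(c_1)=0$. So this too is an equilibrium. ∎

In particular, no upward-closed ranked model made of cliques is Condorcet-convergent under Approval.

Now let $A$ be a *neutral* score-based rule, meaning that it is closed under permuting candidates. Assume it has a nonconstant ballot, and let $D>0$ be the largest difference between two entries of a single ballot. Say that $A$ *contains Approval* if, for every nonempty proper $S\subset C$, some ballot equals $D\mathbf 1_S$ plus a constant vector. Range voting contains Approval. For $m\ge3$, no positional scoring rule does.

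**Theorem 13.** Under $\mathcal H^{LR}$, a neutral score-based rule with a nonconstant ballot is Condorcet-convergent if and only if it contains Approval.

*Proof.* Replace each ballot $a$ by $(a-\min a)/D$. This changes neither dominance nor the order of the poll. Ballots now lie in $[0,1]^C$.

Call a ballot *extreme* if it gives $1$ to the voter's preferred front-runner and $0$ to the other. Extreme ballots exist by neutrality. They dominate all other ballots on $H_1$, and only another extreme ballot can dominate one. Among distinct extreme ballots, dominance is decided by the remaining $m-2$ candidates. The dominating ballot must be weakly higher on those preferred to the leader and weakly lower on the rest.

If $A$ contains Approval, then $b_i(s)$ is available and dominates every other ballot. Once everyone has been activated, the process coincides with the Approval process, and Theorem 6 applies.

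Otherwise, let $k\in\{1,\dots,m-1\}$ be the smallest size of a set whose indicator is not in $A$. By neutrality, no indicator of a $k$-set is in $A$.

Suppose $k=1$, and let everyone rank $w$ first. In an equilibrium electing $w$, each ballot gives $1$ to $w$ and $0$ to the runner-up. The runner-up's total is then zero, and so are all lower totals. Every ballot would equal $\mathbf 1_{\{w\}}$, which is unavailable. So no equilibrium elects $w$.

Suppose $k\ge2$. Let $x,y$ be the first two candidates in tie-breaking order. Choose a set $S$ of $k-1$ other candidates, and fix $w\in S$. We construct an equilibrium with leader $x$ and runner-up $y$.

Consider a voter with ranking $S\succ x\succ y\succ\cdots$, with $w$ first. Choose an undominated ballot $a$ that equals or dominates $\mathbf 1_{\{x\}}$. Then $a(x)=1$, and $a$ vanishes outside $S\cup\{x\}$. Since $\mathbf 1_{S\cup\{x\}}\notin A$, the mean $\beta$ of $a$ over $S$ is less than $1$.

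By neutrality and the description of dominance above, permuting the entries of $a$ within $S$ keeps it undominated. Exchanging its entries at $x$ and $y$ as well gives an undominated ballot for a voter with ranking $S\succ y\succ x\succ\cdots$.

Choose a rational $\varphi\in(1/2,1)$ with $\varphi\beta<1/2$. Divide a fraction $\varphi$ of the voters equally between these two rankings, all with $w$ first. Within each half, use all permutations of the entries on $S$ equally often. Divide the remaining voters equally between $x\succ y\succ\cdots$ with ballot $\mathbf 1_{\{x\}}$, and $y\succ x\succ\cdots$ with ballot $\mathbf 1_{\{y\}}$.

The average score is $1/2$ for $x$ and $y$, $\varphi\beta$ on $S$, and zero elsewhere. Thus $x$ leads, $y$ is the runner-up, and every ballot is undominated. Yet a majority ranks $w$ first. ∎

The counterexamples in both proofs survive replication of the electorate. They therefore occur with arbitrarily many voters and with margins bounded away from zero.

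## Discussion and Future Directions

Under random activation, the leader rule makes Approval voting elect a Condorcet winner whenever one exists. In large electorates without one, the time-averaged outcome is still an approximate maximal lottery. So the dynamics give a definite prediction even where they have no equilibrium.

Two assumptions cannot simply be dropped. Example 5 shows that activating everyone infinitely often is not enough. The common poll matters as well. Take three voters with rankings $x\succ y\succ z$, $x\succ z\succ y$ and $y\succ z\succ x$, each approving her top two, so that all scores are tied. A voter who subtracts her own ballot sees her worst candidate in the lead, and keeps her ballot. The winner is then decided by tie-breaking, although $x$ is the Condorcet winner. We do not know whether such failures disappear for generic large electorates.

We do not claim that the exponent $1/4$ in Theorem 7 is optimal. Nor do we describe the winner at a fixed deadline when there is no Condorcet winner. Theorems 12 and 13 each vary one ingredient, and a joint classification of rules and pivot graphs remains open. Finally, real polls are published periodically. It would be useful to know how many voters can revise between two polls before our guarantees give way to the cycles found by Kloeckner.
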